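\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\Rg}{\mathrm{R}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Dev}{\mathfrak{D}_N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\finish}{\hfill$\blacksquare$}

\begin{document}

\title{Sharp Vector Contraction Inequalities and Generalization Bounds for Regularized Multi-task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized multi-task learning (RMTL) fits a vector-valued function with one coordinate for each of $M$ tasks. We consider two questions about it: 1) how many samples are needed to certify all tasks at once? 2) which measure of task relatedness governs this number? We answer them with a vector contraction inequality that has no logarithmic loss. If the regularizer is quadratic and the loss is convex and Lipschitz in an arbitrary norm, then the generalization error on $N$ examples is at most a universal constant times $\sqrt{c/N}\,\E\|G\|$. Here $c$ bounds the regularizer, and $G$ is the Gaussian vector whose covariance is the task kernel. The bound is optimal for every $\ell_p$ norm. For the worst-task loss it is of order $\sqrt{c\ln M/N}$, and without convexity an extra factor $\sqrt{\ln N}$ is unavoidable. For every strongly convex regularizer we also prove a fast rate of order $c\ln(MN)/N$, whose single logarithm is optimal. These results come from one chaining inequality, in which the choice of the active task is paid for once and not at every scale. The same inequality gives spectral hypergraph sparsifiers with $O(M\ln M/\xi^2)$ hyperedges and a restricted isometry bound with two logarithmic factors.
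\end{abstract}

\section{Introduction}

A multi-task learner is often judged on all of its tasks together: a prediction is acceptable only if no task makes a large error. Such a criterion is a nonlinear function of the vector of predictions, so its analysis does not split into single-task analyses.

\citet{evgeniou04} and \citet{evgeniou05} encoded task relatedness in a quadratic regularizer, which turns multi-task learning into learning in a vector-valued kernel space \citep{micchelli05}. \citet{zhang14} asked when RMTL needs fewer samples than single-task learning (STL), and when it can guarantee every task simultaneously. Their bounds use products of covers and a sum over all groups of tasks. Their paper is our starting point, although we use none of its results.

For one task, the theory is complete up to constants. The contraction inequality \citep{ledoux91} removes the loss, and strong convexity of the regularizer then gives the rate $\sqrt{c/N}$ \citep{kakade08}. For many tasks, the available substitutes lose in one of two ways. The inequality of \citet{maurer16} has the right dependence on $N$, but it costs $\sqrt M$ for the worst-task loss. Covering arguments avoid this cost, but \citet{lei19} pay $\ln^{3/2}(MN)$, and \citet{foster19} pay a similar power of $\ln N$. The corresponding fast rates carry a cubed logarithm \citep{srebro10,reeve20}. Recent sharp results on uniform convergence \citep{aiyer26,alon26} concern scalar classes and their fat-shattering dimensions.

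One special case has a long history. For $M$-means clustering in a Hilbert space, the bound $M/\sqrt N$ of \citet{biau08} was reduced to $\sqrt{M/N}$ times logarithmic factors \citep{fefferman16,appert21}. \citet{cohenaddad25} then obtained the rate $\sqrt{M\ln M/N}$. The classical lower bound is $\sqrt{M/N}$ \citep{bartlett98}.

\subsection{Overview of Main Results}

We measure relatedness by the expected norm of a Gaussian vector whose covariance is the task kernel (Section \ref{sec:measure}). Our findings are as follows.
\begin{itemize}
\item For quadratic regularizers and convex losses, this quantity bounds the generalization error up to a universal constant, for every norm and every number of tasks (Theorems \ref{thm:contraction} and \ref{thm:main}). The bound is optimal for all $\ell_p$ norms.
\item For an arbitrary strongly convex regularizer, the worst-task loss costs a factor $\sqrt{\ln(MN)}$. The fast rate costs a factor $\ln(MN)$, which is optimal (Theorem \ref{thm:fast}).
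\item Convexity of the loss is essential. Without it the sharp factor is $\sqrt{\ln M\ln N}$ over a wide range of $M$ and $N$. In particular, the inequality of \citet{foster19} is false without its logarithm (Remark \ref{rem:convex}).
\item For $M$ separately regularized linear predictors, and for $M$-means clustering, the uniform deviation has the exact order $\sqrt{M\ln M/N}$. This identifies when coupling the tasks reduces the sample size (Remark \ref{rem:STL}).
\end{itemize}

The main tool is Theorem \ref{thm:master}, and several of its ingredients have precedents. Sharing a convexity budget between scales is the idea behind Talagrand's ellipsoid theorem \citep{talagrand14}; see also \citep{guedon08,vanhandel18,lee23,jambulapati23}. Chaining with Shannon information appears in \citep{asadi18}, and decompositions of a measure into concentrated pieces appear in \citep{austin18,eldan20}. We add two steps. First, for a convex loss the relevant direction is determined by one endpoint of an increment, so its entropy telescopes along the chain. Second, in a Hilbert space each direction matters at only $O(\ln M)$ scales on average.

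\subsection{Organization of the Paper}

Section \ref{sec:setup} fixes the setting. Section \ref{sec:measure} defines two measures of task relatedness, and Section \ref{sec:entropy} states the chaining inequality. Section \ref{sec:main} contains the generalization bounds and the lower bounds. Section \ref{sec:sampling} gives two applications to sampling, and Section \ref{sec:conclusion} concludes. Appendices \ref{app:known} and \ref{app:chain} state the auxiliary inequalities, and Appendix \ref{app:proofs} contains the proofs.

\section{Problem Setup}\label{sec:setup}

\subsection{Regularized Multi-task Learning}

An example $z=(x,y)$ contains the inputs and outputs of all $M$ tasks, with arbitrary dependence between the tasks. We observe $N$ i.i.d.\ examples $z_1,\dots,z_N$. A parameter $w$ in a normed space defines the predictor
\[
{\bf g}_w(x)=\big(\ip{\Phi^{[1]}(x)}{w},\dots,\ip{\Phi^{[M]}(x)}{w}\big)\in\mathbb{R}^M,
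\]
where the features $\Phi^{[m]}(x)$ are continuous linear functionals. When the symbol $\rho$ appears, it denotes a common bound on their norms.

The regularizer $\Rg\geq0$ is strongly convex: for $0\leq\theta\leq1$,
\begin{equation}\label{eq:strong}
\Rg(\theta w+(1-\theta)w')\leq\theta\Rg(w)+(1-\theta)\Rg(w')-\tfrac12\theta(1-\theta)\|w-w'\|^2.
\end{equation}
RMTL searches the class $\cG_c^{\Rg}=\{{\bf g}_w:\Rg(w)\leq c\}$. We call $\Rg$ \emph{quadratic} if the space is a Hilbert space and $\Rg(w)=\|w\|^2/2$. This case covers all vector-valued kernel methods.

\subsection{Notations}

The letters $C$ and $\kappa$ denote positive universal constants, whose values may change between occurrences. The vector $\epsilon=(\epsilon_1,\dots,\epsilon_N)$ is uniform on $\{\pm1\}^N$, and $a_+=\max\{a,0\}$. Shannon entropy, in nats, is denoted by $H$. For a nonnegative random variable $p$ we write $\Ent(p)=\E[p\ln p]-\E p\ln\E p$. Suprema are assumed measurable, and losses integrable.

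\subsection{Task-joint Losses and Generalization Bounds}

A \emph{task-joint loss} is a function $\ell(t,z)$ of the whole prediction vector $t\in\mathbb{R}^M$. The main example is the \emph{worst-task loss}
\begin{equation}\label{eq:worst}
\ell(t,z)=\max_{1\leq m\leq M}\big\{\ell^{[m]}(t^{[m]},z)-\xi^{[m]}\big\},
\end{equation}
where $\xi^{[m]}$ is the tolerance of task $m$. If each $\ell^{[m]}(\cdot,z)$ is convex and $1$-Lipschitz, then \eqref{eq:worst} is convex and $1$-Lipschitz in the $\ell_\infty$ norm. The multi-class hinge and logistic losses have the same properties with Lipschitz constant $2$.

Let $\cF_c^{\Rg}=\{z\mapsto\ell({\bf g}(x),z):{\bf g}\in\cG_c^{\Rg}\}$, and let $\E_Nf=\frac1N\sum_nf(z_n)$. The \emph{uniform deviation} of a class $\cF$ is
\[
\Dev(\cF)=\max\Big\{\E\sup_{f\in\cF}(\E f-\E_Nf),\ \E\sup_{f\in\cF}(\E_Nf-\E f)\Big\}.
\]
All statements of optimality in this paper refer to this quantity. They are not lower bounds on the excess risk of every learning algorithm.

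\section{Measures of Task Relatedness}\label{sec:measure}

In this section $\Rg$ is quadratic. The \emph{task kernel} at $x$ is the $M\times M$ matrix $\Sigma(x)$ with entries $\ip{\Phi^{[m]}(x)}{\Phi^{[m']}(x)}$. Fix any norm $\|\cdot\|$ on $\mathbb{R}^M$, and let $B_*$ be the unit ball of its dual.

\begin{definition}
For a positive semidefinite matrix $\Sigma$, let $G\sim\mathcal{N}(0,\Sigma)$. The Gaussian measure and the packing measure of relatedness are
\[
\omega(\Sigma)=\E\|G\|,\qquad s(\Sigma)=\sup_{\delta>0}\delta\sqrt{\ln P(\delta)},
\]
where $P(\delta)$ is the largest number of points of $\Sigma^{1/2}B_*$ with pairwise Euclidean distances at least $\delta$.
\end{definition}

Small values correspond to closely related tasks. For example, take the $\ell_\infty$ norm and $\Sigma=(1-\theta){\bf 1}{\bf 1}^T+\theta I$. Then $\omega(\Sigma)$ is of order $1+\sqrt{\theta\ln M}$.

\begin{remark}\label{rem:lp}
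The two-sided Sudakov inequality \citep{vershynin18} gives
\[
\kappa s(\Sigma)\leq\omega(\Sigma)\leq Cs(\Sigma)\ln(M+1).
\]
For the $\ell_p$ norm with $1\leq p\leq\infty$ and $M\geq2$, both $s(I)$ and $\omega(I)$ are of order $M^{1/p}\sqrt{\min\{p,\ln M\}}$. The upper bound is a Gaussian moment estimate. For the lower bound, let $k=\max\{1,\lceil Me^{-p}\rceil\}$. There are $\exp(\kappa k\ln(eM/k))$ vectors in $\{0,\pm1\}^M$ with $k$ nonzero entries and pairwise distances at least $\kappa\sqrt k$. After multiplication by $k^{1/p-1}$ they lie in $B_*$.
\end{remark}

\section{Directional Entropy}\label{sec:entropy}

The next definition describes a nonlinear map through a family of linear directions. The weights of the directions may depend on the point.

\begin{definition}\label{def:system}
Let $T\subset\{w:\Rg(w)\leq c\}$ and $F:T\to\mathbb{R}^N$. A direction system for $F$ consists of countably many linear functionals $u_\alpha$ of norm at most one and weights $p_\alpha:T\to[0,\infty)$ such that
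\begin{equation}\label{eq:system}
\sum_{n=1}^N\big(F_n(w)-F_n(w')\big)_+^2\leq\sum_\alpha p_\alpha(w)\ip{u_\alpha}{w-w'}^2\qquad(w,w'\in T).
\end{equation}
Its mass is $S=\sup_{w\in T}\sum_\alpha p_\alpha(w)$, and its directional entropy is
\begin{equation}\label{eq:Gamma}
\Gamma=\inf_{\nu_\alpha>0}\Big\{\sum_\alpha\nu_\alpha+\sup_{w\in T}\sum_\alpha p_\alpha(w)\ln\Big(e+\frac{p_\alpha(w)}{\nu_\alpha}\Big)\Big\}.
\end{equation}
\end{definition}

The weights in \eqref{eq:system} depend on $w$ but not on $w'$. Convex losses have this property because of the subgradient inequality. The quantity $\Gamma$ measures how far the weights can move from one fixed reference $\nu$.

\begin{theorem}\label{thm:master}
Suppose that $F$ has a direction system with mass $S$ and directional entropy $\Gamma$.
\begin{enumerate}
\item[(i)] If $\Rg$ is quadratic, then $\E\sup_{w\in T}\ip{\epsilon}{F(w)}\leq C\sqrt{c\,\Gamma}$.
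\item[(ii)] For every $\Rg$ satisfying \eqref{eq:strong}, $\E\sup_{w\in T}\ip{\epsilon}{F(w)}\leq C\sqrt{c\,(\Gamma+S\ln(eN))}$.
\end{enumerate}
\end{theorem}

\section{Generalization Bounds of Regularized Multi-task Learning}\label{sec:main}

\subsection{Contraction Inequalities}

Fix inputs $x_1,\dots,x_N$ and functions $\varphi_1,\dots,\varphi_N:\mathbb{R}^M\to\mathbb{R}$, and put
\[
\mathfrak{R}=\E\sup_{{\bf g}\in\cG_c^{\Rg}}\sum_{n=1}^N\epsilon_n\varphi_n({\bf g}(x_n)).
\]

\begin{theorem}\label{thm:contraction}
Let each $\varphi_n$ be $1$-Lipschitz in a norm $\|\cdot\|$ on $\mathbb{R}^M$.
\begin{enumerate}
\item[(i)] If $\Rg$ is quadratic and the $\varphi_n$ are convex, then
\begin{equation}\label{eq:contraction}
\mathfrak{R}\leq C\Big(c\sum_{n=1}^N\omega(\Sigma(x_n))^2\Big)^{1/2}.
\end{equation}
\item[(ii)] If the norm is $\ell_\infty$ and the $\varphi_n$ are convex, then $\mathfrak{R}\leq C\rho\sqrt{cN\ln(eMN)}$ for every $\Rg$ satisfying \eqref{eq:strong}.
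\item[(iii)] If $\Rg$ is quadratic and the $\varphi_n$ are not assumed convex, then \eqref{eq:contraction} holds with an extra factor $\sqrt{\ln(eN)}$.
\end{enumerate}
\end{theorem}

Part (i) is the central result. For the Euclidean norm, $\omega(\Sigma)^2\leq\mathrm{tr}\,\Sigma$, and it agrees with the bound obtained from \citep{maurer16}. For the $\ell_\infty$ norm it gives $C\rho\sqrt{cN\ln(2M)}$. Part (iii) is close to known consequences of the ellipsoid theorem \citep{talagrand14,lee23}, and we include it for comparison.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let $\Rg$ be quadratic, let $\ell(\cdot,z)$ be convex and $1$-Lipschitz in a norm $\|\cdot\|$, and put $\Omega^2=\E\,\omega(\Sigma(x))^2$. Then
\begin{equation}\label{eq:main}
\Dev(\cF_c^{\Rg})\leq C\,\Omega\sqrt{c/N}.
\end{equation}
Moreover, take the $\ell_\infty$ norm and convex $1$-Lipschitz task losses $\ell^{[m]}$, and fix $\gamma>0$ and $0<\delta<1$. With probability at least $1-\delta$, every ${\bf g}\in\cG_c^{\Rg}$ satisfies
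\begin{align}\label{eq:joint}
&\Pr_z\big\{\exists m:\ \ell^{[m]}(g^{[m]}(x),z)>\xi^{[m]}+\gamma\big\}\nonumber\\
&\quad\leq\frac1N\#\big\{n:\exists m,\ \ell^{[m]}(g^{[m]}(x_n),z_n)>\xi^{[m]}\big\}
+\frac{C\Omega}{\gamma}\sqrt{\frac cN}+\sqrt{\frac{\ln(1/\delta)}{2N}}.
\end{align}
\end{theorem}

The left side of \eqref{eq:joint} is the probability that some task fails on a new example. The number of tasks enters only through $c\,\Omega^2$. Hence $c\,\Omega^2=o(N)$ is sufficient for simultaneous generalization, however fast $M$ grows.

The next result treats losses of squared type, such as $\max_m(t^{[m]}-y^{[m]})^2$.

\begin{theorem}\label{thm:fast}
Let $\Rg$ satisfy \eqref{eq:strong}. Let $\ell(\cdot,z)$ be convex and nonnegative, and let $\sqrt{\ell(\cdot,z)}$ be $1$-Lipschitz in the $\ell_\infty$ norm. Whenever $\cF(r)=\{f\in\cF_c^{\Rg}:\E f\leq r\}$ is nonempty,
\begin{equation}\label{eq:fast}
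\Dev(\cF(r))\leq C\big(\sqrt{r\Delta}+\Delta\big),\qquad\Delta=\frac{c\rho^2\ln(eMN)}{N}.
\end{equation}
If $\Rg$ is quadratic and all features lie on $J$ fixed lines through the origin, then $\ln(eMN)$ can be replaced by $\ln(eJ)$.
\end{theorem}

\subsection{Lower Bounds}

For inputs in the unit ball of a Hilbert space, define the class of separately regularized predictors and its loss class by
\[
\cG_{\rm STL}=\big\{x\mapsto(\ip{w_m}{x})_{m\leq M}:\|w_m\|\leq1\big\},\qquad
\cF_{\rm STL}=\big\{\max_mg^{[m]}:{\bf g}\in\cG_{\rm STL}\big\}.
\]

\begin{theorem}\label{thm:lower}
In parts (i)--(iii), $\Rg$ is quadratic and $c=1/2$.
\begin{enumerate}
\item[(i)] For every norm and every $\Sigma$, there are a distribution and a convex $1$-Lipschitz loss with $\Sigma(x)\equiv\Sigma$ such that $\Dev(\cF_c^{\Rg})\geq\kappa s(\Sigma)/\sqrt N$ for all large $N$.
\item[(ii)] Let $L\geq1$, $K\geq2$, $M\geq LK$ and $N\geq2\cdot4^L\ln K$. There are a distribution and a loss that is $1$-Lipschitz in $\ell_\infty$, with $\Sigma(x)\equiv I$, such that $\Dev(\cF_c^{\Rg})\geq\kappa\sqrt{L\ln K/N}$.
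\item[(iii)] Let $N\geq\max\{2,\ln M\}$. There is an instance of Theorem \ref{thm:fast} with $\rho=1$ such that $\Dev(\cF(r))\geq r/2$ for some $r\geq\kappa\ln(MN)/N$.
\item[(iv)] For every large $M$, there is a distribution on the unit sphere such that $\Dev(\cF_{\rm STL})\geq\kappa\sqrt{M\ln M/N}$ for all large $N$. This holds even if all $w_m$ are unit vectors.
\end{enumerate}
\end{theorem}

By part (i) and Remark \ref{rem:lp}, the bound \eqref{eq:main} is attained for every $\ell_p$ norm at $\Sigma=I$. For any other norm or kernel it is within a factor $C\ln(M+1)$ of the optimum. By part (iii), the order of $\Delta$ in \eqref{eq:fast} cannot be reduced.

\begin{remark}\label{rem:convex}
Suppose that $N\geq16$ and $\ln^2N\leq M\leq e^{\sqrt N/2}$. Taking $L=\lfloor\frac12\log_4N\rfloor$ and $K=\lfloor M/L\rfloor$ in part (ii) gives the order $\sqrt{\ln M\ln N/N}$. This matches Theorem \ref{thm:contraction}(iii).

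Now take $K=2$, $L=M/2$ and $N\geq2^{M+1}$, and rescale the construction by $\sqrt L$. Each task then uses linear functions of norm at most one, while the uniform deviation is at least $\kappa M/\sqrt N$. Therefore the factor $\sqrt M$ in \citep{foster19} cannot hold without an additional factor.
\end{remark}

\begin{remark}\label{rem:STL}
The class $\cG_{\rm STL}$ lies in a quadratic class with $c=M/2$ and $\Sigma(x)=\|x\|^2I$. For small $\xi$, the sample size needed for uniform deviation $\xi$ is therefore of order $M\ln M/\xi^2$.

Couple the tasks as in \citep{evgeniou04}: let $w_m=w_0+v_m$, with $\|w_0\|\leq1$ and $\sum_m\|v_m\|^2\leq V$. Use the regularizer $\frac12(\|w_0\|^2+\theta^{-1}\sum_m\|v_m\|^2)$ with $\theta=\sqrt{V/\ln M}$. Then both $c$ and $\Omega^2$ are $O(1+\sqrt{V\ln M})$, so $O((1+V\ln M)/\xi^2)$ examples suffice. The class contains $\sqrt{V/M}\,\cG_{\rm STL}$, so the term $V\ln M$ is necessary. Thus coupling reduces the order of the sample size exactly when $V=o(M)$.
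\end{remark}

\begin{remark}
For $M$-means clustering in the unit ball,
\[
\min_m\|x-w_m\|^2=\|x\|^2-\max_m\ip{(w_m,\|w_m\|^2)}{(2x,-1)}.
\]
Hence \eqref{eq:main} bounds the uniform deviation by $C\sqrt{M\ln(2M)/N}$, which is the rate of \citep{cohenaddad25}. On unit vectors this loss equals $2-2\max_m\ip{w_m}{x}$. Part (iv) therefore shows that the uniform deviation is not $O(\sqrt{M/N})$.
\end{remark}

\section{Two Applications to Sampling}\label{sec:sampling}

Theorem \ref{thm:fast} also applies to two well-studied sampling problems. They lie outside our main subject, and we compare only with the best bounds known to us.

Relatedness within groups of tasks can be encoded by a weighted hypergraph on $\{1,\dots,M\}$, through the energy
\[
Q(v)=\sum_ec_e\max_{m,m'\in e}(v_m-v_{m'})^2,\qquad v\in\mathbb{R}^M,\quad c_e>0.
\]

\begin{corollary}\label{cor:hyper}
For $0<\xi<1$, some reweighting of at most $CM\ln(2M)/\xi^2$ hyperedges has an energy $\widetilde Q$ with $|\widetilde Q(v)-Q(v)|\leq\xi Q(v)$ for all $v$.
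\end{corollary}

The bounds of \citet{lee23} and \citet{jambulapati23} have an additional factor, the logarithm of the largest hyperedge size.

\begin{corollary}\label{cor:RIP}
Let $U$ be a unitary $d\times d$ matrix with $d\geq2$ and entries of modulus at most $K/\sqrt d$. Let $A$ consist of $N$ independent uniformly chosen rows of $U$, multiplied by $\sqrt{d/N}$. Suppose that $0<\xi<1$ and
\[
N\geq CK^2\xi^{-2}k\ln(2d)\ln(eN).
\]
Then with probability at least $9/10$, every $k$-sparse $v$ satisfies $\big|\|Av\|_2^2-\|v\|_2^2\big|\leq\xi\|v\|_2^2$.
\end{corollary}

For fixed $K$ and $\xi$ and for $k\geq\ln(4d)$, this requires $O(k\ln k\ln d)$ rows, compared with $O(k\ln^2k\ln d)$ in \citep{haviv17}. For Walsh--Hadamard matrices, order $k\ln k\ln(d/k)$ is necessary when $k$ and $d/k$ exceed a fixed power of $\ln d$ \citep{blasiok19}.

\section{Conclusion}\label{sec:conclusion}

For convex task-joint losses and quadratic regularizers, the generalization error of RMTL is bounded by $\Omega\sqrt{c/N}$ up to a universal constant. Task relatedness acts through the product $c\,\Omega^2$. The dependence on $\ln N$ in earlier bounds can be removed for convex losses and cannot be removed for general Lipschitz losses.

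Two questions remain. We have not determined the optimal constant for those norms and kernels where $s(\Sigma)$ and $\omega(\Sigma)$ differ in order. We also do not know which non-quadratic regularizers allow the term $\ln N$ to be removed from Theorem \ref{thm:contraction}(ii).

\newpage
\appendix

\section{Known Inequalities}\label{app:known}

We use the following published facts. The first is in \citep[Chapter 2]{talagrand14}; for the others see \citep{ledoux91,boucheron13}.

\begin{enumerate}
\item[(K1)] \emph{Convex hull form of the majorizing measure theorem.} There is a universal constant $C_0$ with the following property. Let $A$ be a bounded, symmetric, finite-dimensional subset of a Hilbert space, and let $\omega=\E\sup_{a\in A}\ip{a}{G}$, where $G$ is standard Gaussian on the span of $A$. There are vectors $t_1,t_2,\dots$ with $\|t_k\|\leq C_0\omega/\sqrt{\ln(k+1)}$ such that every $a\in A$ equals $\sum_k\theta_kt_k$ for some $\theta_k\geq0$ with $\sum_k\theta_k\leq1$.
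\item[(K2)] \emph{Entropy inequalities.} For $p\geq0$, a real random variable $Y$ and a constant $\nu>0$,
\[
\E[pY]\leq\Ent(p)+\E p\,\ln\E e^Y,\qquad\Ent(p)\leq\E[p\ln(p/\nu)]+\nu.
\]
\item[(K3)] \emph{Symmetrization and scalar contraction.} We have $\Dev(\cF)\leq\frac2N\E\sup_{f\in\cF}\sum_n\epsilon_nf(z_n)$. Composing $\cF$ with a $\lambda$-Lipschitz function multiplies the right side by at most $\lambda$.
\item[(K4)] \emph{Minorations.} If $K\geq2$ centered jointly Gaussian variables have pairwise $L_2$ distances at least $\delta$, their expected maximum is at least $\kappa\delta\sqrt{\ln K}$. The expected maximum of $K\geq2$ independent sums of $n\geq\ln K$ independent signs is at least $\kappa\sqrt{n\ln K}$.
\end{enumerate}

\section{Chaining Inequalities on the Cube}\label{app:chain}

In this appendix $c=1/2$. By \eqref{eq:strong} and $\Rg\geq0$, the convex set $\{\Rg\leq1/2\}$ has diameter at most $2$. Let $X=X(\epsilon)$ be any function from the cube $\{\pm1\}^N$ to this set.

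Put $\sigma_l=2^{-l}$. We consider successively finer partitions $\cP_0,\cP_1,\dots$ of the cube, where $\cP_0$ is trivial. Write $\E_l$ for the conditional expectation given $\cP_l$, and put $m_l=\E_lX$. Let $X'_l$ be the value of $X$ at an independent uniform point of the cell of $\cP_l$ that contains $\epsilon$.

\begin{lemma}\label{lem:partition}
Given any partitions $\cQ_1,\cQ_2,\dots$ of the cube, we can choose the $\cP_l$ so that $\cP_l$ refines $\cQ_l$ and
\begin{equation}\label{eq:budget}
\sum_{l\geq1}\sigma_l^2H(\cP_l)\leq\frac43\Big(1+\sum_{l\geq1}\sigma_l^2H(\cQ_l)\Big).
\end{equation}
In addition, for every $l\geq0$ and every functional $u$ of norm at most one,
\begin{equation}\label{eq:subg}
\ln\E_l\exp\Big(\frac{\ip{u}{X-m_l}^2}{2\sigma_l^2}\Big)\leq2,
\end{equation}
and $m_l=X$ for all large $l$.
\end{lemma}

The next two lemmas use these partitions. In the first, the entropy of $p$ is counted only once over all scales.

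\begin{lemma}\label{lem:weight}
Let $p$ be a nonnegative function on the cube, and let $v_0,v_1,\dots$ be fixed functionals of norm at most one. Then
\[
\sum_{l\geq0}\sigma_l^{-2}\,\E\big[p\,\ip{v_l}{X-X'_l}^2\big]\leq8\,\Ent(p)+20\,\E p\sum_{l\geq0}\|v_l\|^2.
\]
\end{lemma}

\begin{lemma}\label{lem:chain}
For any $\mathbb{R}^N$-valued function $F$, put $D_l^2=\E\|F(X)-\E_lF(X)\|_2^2$. For every $L\geq0$,
\[
\E\ip{\epsilon}{F(X)}\leq\Big(8\sum_{l\geq1}\sigma_l^2H(\cP_l)\Big)^{1/2}\Big(\sum_{l<L}\frac{D_l^2}{\sigma_l^2}\Big)^{1/2}+\sqrt N\,D_L.
\]
\end{lemma}

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:partition}}

For a partition $\cP$, let $J(\cP)=2\,\E\,\Rg(\E[X\mid\cP])$. By convexity, $J$ takes values in $[0,1]$ and does not decrease under refinement. For $l\geq1$, choose $\cP_l$ to minimize
\[
\sigma_l^2H(\cP)-J(\cP)
\]
among the finitely many partitions that refine both $\cP_{l-1}$ and $\cQ_l$. Comparison with the coarsest such partition gives
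\[
\sigma_l^2\big(H(\cP_l)-H(\cP_{l-1})\big)\leq\sigma_l^2H(\cQ_l)+J(\cP_l)-J(\cP_{l-1}).
\]
Sum over $l$. The left sides add up to $\frac34\sum_l\sigma_l^2H(\cP_l)$, which proves \eqref{eq:budget}.

For $l=0$, inequality \eqref{eq:subg} follows from the bound on the diameter. For $l\geq1$, fix a cell $B$ of $\cP_l$ and $t>0$. Let $q$ be the conditional probability in $B$ of the event $\ip{u}{X-m_l}\geq t$. We have $q<1$, because $X-m_l$ has mean zero on $B$.

If $q>0$, split $B$ according to this event. Let $m'$ be the mean of $X$ on the event and $m''$ its mean on the rest of $B$. The split increases $H$ by at most $\Pr(B)\,q\ln(e/q)$. By \eqref{eq:strong}, it increases $J$ by at least
\[
\Pr(B)\,q(1-q)\|m'-m''\|^2\geq\Pr(B)\,q\|m'-m_l\|^2\geq\Pr(B)\,qt^2.
\]
Minimality gives $t^2\leq\sigma_l^2\ln(e/q)$. Applying this to both $u$ and $-u$, we get
\[
\Pr\big\{|\ip{u}{X-m_l}|\geq t\ \big|\ B\big\}\leq2e\cdot e^{-t^2/\sigma_l^2}.
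\]
Integration bounds the conditional expectation in \eqref{eq:subg} by $1+2e<e^2$.

Finally, the partitions stabilize because the cube is finite. Since $\sigma_l\to0$, inequality \eqref{eq:subg} forces $X$ to be constant on each final cell.\finish

\subsection{Proof of Lemma \ref{lem:weight}}

By conditional independence,
\begin{equation}\label{eq:split}
\E\big[p\ip{v_l}{X-X'_l}^2\big]=\E\big[p\ip{v_l}{X-m_l}^2\big]+\E\big[p\,\E_l\ip{v_l}{X-m_l}^2\big].
\end{equation}
By \eqref{eq:subg} and Jensen's inequality, the second term is at most $4\sigma_l^2\|v_l\|^2\E p$.

For the first term, put
\[
d_j=m_{j+1}-m_j,\qquad p_j=\E_jp,\qquad h_j=\E[p_{j+1}\ln p_{j+1}]-\E[p_j\ln p_j].
\]
Jensen's inequality gives $h_j\geq0$ and $\sum_jh_j\leq\Ent(p)$. It also shows that \eqref{eq:subg} holds at level $j$ with $d_j=\E_{j+1}(X-m_j)$ in place of $X-m_j$.

Apply the first inequality of (K2) in each cell of $\cP_j$, with weight $p_{j+1}$ and $Y=\ip{v}{d_j}^2/(2\sigma_j^2\|v\|^2)$. After averaging over the cells, we obtain for every fixed $v$
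\[
\E\big[p\ip{v}{d_j}^2\big]=\E\big[p_{j+1}\ip{v}{d_j}^2\big]\leq2\sigma_j^2\|v\|^2(h_j+2\E p).
\]
Since $X-m_l=\sum_{j\geq l}d_j$, the Cauchy--Schwarz inequality gives
\[
\ip{v_l}{X-m_l}^2\leq2\sum_{j\geq l}2^{j-l}\ip{v_l}{d_j}^2.
\]
Therefore
\begin{align*}
\sum_l\sigma_l^{-2}\E\big[p\ip{v_l}{X-m_l}^2\big]
&\leq4\sum_l\|v_l\|^2\sum_{j\geq l}2^{l-j}(h_j+2\E p)\\
&\leq8\,\Ent(p)+16\,\E p\sum_l\|v_l\|^2.
\end{align*}
Adding the second term of \eqref{eq:split} proves the lemma.\finish

\subsection{Proof of Lemma \ref{lem:chain}}

For a nonempty subset $B$ of the cube, put $v=\E[\epsilon\mid B]$. Then
\[
e^{\|v\|_2^2}\leq\E\big[e^{\ip{v}{\epsilon}}\mid B\big]\leq e^{\|v\|_2^2/2}/\Pr(B).
\]
Averaging over the cells gives $\E\|\E_l\epsilon\|_2^2\leq2H(\cP_l)$.

The increment $\E_{l+1}F(X)-\E_lF(X)$ is $\cP_{l+1}$-measurable and has $L_2$ norm at most $D_l$. Also $\E\ip{\epsilon}{\E_0F(X)}=0$. Telescoping up to level $L$ therefore gives
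\[
\E\ip{\epsilon}{F(X)}\leq\sum_{l<L}\sqrt{2H(\cP_{l+1})}\,D_l+\sqrt N\,D_L.
\]
The lemma follows from the Cauchy--Schwarz inequality and $\sigma_l=2\sigma_{l+1}$.\finish

\subsection{Proof of Theorem \ref{thm:master}}

Divide $\Rg$ by $2c$, and divide the norm and each $u_\alpha$ by $\sqrt{2c}$. The weights $p_\alpha$, and hence $S$ and $\Gamma$, are then multiplied by $2c$. So we may assume $c=1/2$.

It suffices to bound $\E\ip{\epsilon}{F(X)}$ for an arbitrary function $X$ from the cube to $T$. The pair $(X,X'_l)$ is exchangeable. With $Y_l=X-X'_l$, condition \eqref{eq:system} thus gives
\begin{equation}\label{eq:Dl}
D_l^2=\tfrac12\E\|F(X)-F(X'_l)\|_2^2\leq\sum_\alpha\E\big[p_\alpha(X)\ip{u_\alpha}{Y_l}^2\big].
\end{equation}
Fix reference weights $\nu_\alpha$ for which the expression in \eqref{eq:Gamma} is finite. Call its two terms $V$ and $\Theta$, so that $V=\sum_\alpha\nu_\alpha$. We prove both parts with $V+\Theta$ in place of $\Gamma$.

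\medskip\noindent\emph{Part (ii).}
Take all $\cQ_l$ trivial and $L=\lceil\log_4N\rceil$, so that $\sqrt N\leq1/\sigma_L$. Lemmas \ref{lem:partition} and \ref{lem:chain} give
\begin{equation}\label{eq:truncated}
\E\ip{\epsilon}{F(X)}\leq C\Big(\sum_{l\leq L}D_l^2/\sigma_l^2\Big)^{1/2}.
\end{equation}
Apply Lemma \ref{lem:weight} to $p_\alpha(X)$, with $v_l=u_\alpha$ for $l\leq L$ and $v_l=0$ afterwards. By (K2), $\sum_\alpha\Ent(p_\alpha(X))\leq V+\Theta$. Hence \eqref{eq:Dl} gives
\[
\sum_{l\leq L}D_l^2/\sigma_l^2\leq8(V+\Theta)+20(L+1)S,
\]
which proves part (ii).

\medskip\noindent\emph{Part (i).}
Now $\|X\|\leq1$. Project the $u_\alpha$ onto the span of the finitely many values of $X$, and work in this span. The operator $V^{-1}\sum_\alpha\nu_\alpha u_\alpha\otimes u_\alpha$ has eigenvalues $\lambda_j\geq0$ with $\sum_j\lambda_j\leq1$. Use coordinates in an orthonormal eigenbasis, so that
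\begin{equation}\label{eq:spectral}
\sum_\alpha\nu_\alpha\ip{u_\alpha}{y}^2=V\sum_j\lambda_jy_j^2\qquad\text{for all }y.
\end{equation}

\emph{Step 1: the partitions.}
Let $\cQ_l$ be generated by the integers $Z_{jl}=\lfloor\sqrt{\lambda_j}X_j/\sigma_l^2\rfloor$, over all $j$ with $\lambda_j\geq\sigma_l^2$. Consider the distribution on the integers that gives mass $1/(2(i+1)(i+2))$ to each of $i$ and $-i-1$, for $i\geq0$. Entropy is at most cross-entropy, so every real random variable $y$ satisfies
\[
H(\lfloor y\rfloor)\leq\ln4+2\E\ln(1+|y|)\leq2+2\E|y|^{1/2}.
\]
Summing two geometric series and using Young's inequality, we obtain
\[
\sum_{l:\,\sigma_l^2\leq\lambda_j}\sigma_l^2H(Z_{jl})\leq\tfrac83\lambda_j+4\lambda_j^{3/4}\E|X_j|^{1/2}\leq6\lambda_j+\E X_j^2.
\]
Thus $\sum_l\sigma_l^2H(\cQ_l)\leq7$. Lemma \ref{lem:partition} then gives partitions with
\begin{equation}\label{eq:eleven}
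\sum_l\sigma_l^2H(\cP_l)\leq11.
\end{equation}
Since $\cP_l$ refines $\cQ_l$, we also have
\begin{equation}\label{eq:quantized}
\lambda_j(Y_l)_j^2\leq\sigma_l^4\qquad\text{whenever }l\geq1\text{ and }\lambda_j\geq\sigma_l^2.
\end{equation}

\emph{Step 2: spectral windows.}
Let $b(\alpha,w)$ be the least integer $b\geq1$ with $p_\alpha(w)\leq2^b\nu_\alpha$. Put $p_{\alpha,b}=p_\alpha(X){\bf 1}\{b(\alpha,X)=b\}$. Since $b(\alpha,w)\leq3\ln(e+p_\alpha(w)/\nu_\alpha)$,
\begin{equation}\label{eq:pab}
p_{\alpha,b}\leq2^b\nu_\alpha,\qquad\sum_{\alpha,b}b\,\E p_{\alpha,b}\leq3\Theta.
\end{equation}
Let $\Pi^-_{l,b}$, $\Pi^+_{l,b}$ and $\Pi^0_{l,b}$ be the coordinate projections onto the indices $j$ with
\[
\lambda_j\leq4^{-b}\sigma_l^2,\qquad\lambda_j\geq4^b\sigma_l^2,\qquad4^{-b}\sigma_l^2<\lambda_j<4^b\sigma_l^2,
\]
respectively. By \eqref{eq:Dl}, $\sum_lD_l^2/\sigma_l^2\leq3(I^-+I^++I^0)$, where
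\[
I^\ast=\sum_l\sigma_l^{-2}\sum_{\alpha,b}\E\big[p_{\alpha,b}\ip{u_\alpha}{\Pi^\ast_{l,b}Y_l}^2\big],\qquad\ast\in\{-,+,0\}.
\]

\emph{Step 3: outside the window.}
We use $p_{\alpha,b}\leq2^b\nu_\alpha$ and \eqref{eq:spectral}. Since $\E(Y_l)_j^2\leq2\E X_j^2$,
\[
I^-\leq V\sum_{b\geq1}2^b\sum_j2\E X_j^2\sum_{l:\,\sigma_l^2\geq4^b\lambda_j}\frac{\lambda_j}{\sigma_l^2}\leq\frac83V\sum_{b\geq1}2^{-b}=\frac83V.
\]
We have $\Pi^+_{0,b}=0$, because $\lambda_j\leq1$. Hence \eqref{eq:quantized} gives
\[
I^+\leq V\sum_{b\geq1}2^b\sum_j\ \sum_{l:\,\sigma_l^2\leq4^{-b}\lambda_j}\sigma_l^2\leq\frac43V.
\]

\emph{Step 4: inside the window.}
For fixed $b$, each index $j$ lies in the window for at most $2b$ values of $l$. Therefore $\sum_l\|\Pi^0_{l,b}u_\alpha\|^2\leq2b$. Lemma \ref{lem:weight}, applied to $p_{\alpha,b}$ and $v_l=\Pi^0_{l,b}u_\alpha$, gives
\[
I^0\leq\sum_{\alpha,b}\big(8\,\Ent(p_{\alpha,b})+40b\,\E p_{\alpha,b}\big).
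\]
By (K2) with $\nu=2^{-b}\nu_\alpha$, we have $\Ent(p_{\alpha,b})\leq(b\ln4)\E p_{\alpha,b}+2^{-b}\nu_\alpha$. Together with \eqref{eq:pab}, this yields $I^0\leq8V+156\Theta$.

Combining the three estimates, $\sum_lD_l^2/\sigma_l^2\leq468(V+\Theta)$. Apply Lemma \ref{lem:chain} with $L$ so large that $D_L=0$. By \eqref{eq:eleven}, $\E\ip{\epsilon}{F(X)}\leq203\sqrt{V+\Theta}$.\finish

\subsection{Proof of Theorem \ref{thm:contraction}}

Put $F_n(w)=\varphi_n({\bf g}_w(x_n))$. If $\varphi_n$ is convex, choose a subgradient $d_n(w)\in B_*$ at ${\bf g}_w(x_n)$, and let $a_n(w)=\sum_md_n^{[m]}(w)\Phi^{[m]}(x_n)$. Then
\begin{equation}\label{eq:subgrad}
\big(F_n(w)-F_n(w')\big)_+^2\leq\ip{a_n(w)}{w-w'}^2.
\end{equation}

\emph{Part (i).}
The set $A_n=\{\sum_md^{[m]}\Phi^{[m]}(x_n):d\in B_*\}$ has Gaussian width $\omega_n=\omega(\Sigma(x_n))$. If $\omega_n=0$, then $F_n$ is constant and needs no directions. Otherwise let $t_{nk}$ be the vectors from (K1), and put $r_{nk}=C_0\omega_n/\sqrt{\ln(k+1)}$. Write $a_n(w)=\sum_k\theta_{nk}(w)t_{nk}$.

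By \eqref{eq:subgrad} and Jensen's inequality, the functionals $u_{nk}=t_{nk}/r_{nk}$ and the weights $p_{nk}(w)=\theta_{nk}(w)r_{nk}^2$ form a direction system. Take $\nu_{nk}=r_{nk}^2/(k+1)^2$. Then
\[
\ln(e+p_{nk}/\nu_{nk})\leq3\ln(k+1),\qquad\sum_k\nu_{nk}\leq C_0^2\omega_n^2.
\]
Hence $\Gamma\leq4C_0^2\sum_n\omega_n^2$, and Theorem \ref{thm:master}(i) applies.

\emph{Part (ii).}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:l1}
\ip{a_n(w)}{w-w'}^2\leq\|d_n(w)\|_1\sum_m|d_n^{[m]}(w)|\,\ip{\Phi^{[m]}(x_n)}{w-w'}^2.
\end{equation}
So $u_{nm}=\Phi^{[m]}(x_n)/\rho$ and $p_{nm}(w)=\rho^2\|d_n(w)\|_1|d_n^{[m]}(w)|$ form a direction system. Its mass is $S\leq N\rho^2$, since $\|d_n(w)\|_1\leq1$. For any system with $J$ directions and $S>0$, the choice $\nu_\alpha=S/J$ gives
\begin{equation}\label{eq:finite}
\Gamma\leq S\big(1+\ln(e+J)\big),
\end{equation}
and this bound is trivial for $S=0$. Apply Theorem \ref{thm:master}(ii) with $J=MN$.

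\emph{Part (iii).}
By scaling, let $c=1/2$, and use the partitions of \eqref{eq:truncated}. By (K1),
\[
|F_n(X)-F_n(m_l)|\leq\sup_{a\in A_n}\ip{a}{X-m_l}\leq\sup_k|\ip{t_{nk}}{X-m_l}|.
\]
By \eqref{eq:subg}, the last supremum exceeds $\tau C_0\omega_n\sigma_l$ with probability at most $e^2\sum_k(k+1)^{-\tau^2/2}$. Its second moment is therefore at most $C\omega_n^2\sigma_l^2$. Conditional expectation minimizes the squared error, so $D_l^2\leq C\sigma_l^2\sum_n\omega_n^2$. Substituting this in \eqref{eq:truncated} proves the claim.\finish

\subsection{Proof of Theorem \ref{thm:main}}

Inequality \eqref{eq:main} follows from (K3), Theorem \ref{thm:contraction}(i) and Jensen's inequality.

For \eqref{eq:joint}, compose the loss \eqref{eq:worst} with $\psi(a)=\min\{1,a_+/\gamma\}$. By (K3) and Theorem \ref{thm:contraction}(i), the composed class has uniform deviation at most $C\Omega\sqrt{c/N}/\gamma$. It takes values in $[0,1]$, so the bounded differences inequality gives the confidence term. Finally, use ${\bf 1}\{a>\gamma\}\leq\psi(a)\leq{\bf 1}\{a>0\}$.\finish

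\subsection{Proof of Theorem \ref{thm:fast}}

We have $\ell(t+h,z)\leq(\sqrt{\ell(t,z)}+\|h\|_\infty)^2$. Hence every subgradient $d$ at $t$ satisfies $\|d\|_1^2\leq4\ell(t,z)$. The same inequality gives an integrable envelope, so $D=\Dev(\cF(r))$ is finite.

Let $T$ be the set of parameters of $\cF(r)$, and put $\hat r=\sup_{f\in\cF(r)}\E_Nf$. Given the sample, the direction system from \eqref{eq:l1} has mass $S\leq4\rho^2N\hat r$. By \eqref{eq:finite} and Theorem \ref{thm:master}(ii),
\[
\E_\epsilon\sup_{f\in\cF(r)}\frac1N\sum_n\epsilon_nf(z_n)\leq C\sqrt{\hat r\Delta}.
\]
Since $\E\hat r\leq r+D$, symmetrization gives $D\leq C\sqrt{(r+D)\Delta}$. Solving for $D$ proves \eqref{eq:fast}.

If the features lie on $J$ lines, merge all directions on each line into one unit vector. This does not increase the mass. Then use \eqref{eq:finite} and Theorem \ref{thm:master}(i).\finish

\subsection{Proof of Theorem \ref{thm:lower}}

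\emph{Part (i).}
The construction adapts that of \citet{feldman16}. Let $A=\Sigma^{1/2}B_*$, and assume $s=s(\Sigma)>0$. Choose $\delta$ with $\delta^2\ln P(\delta)\geq s^2/2$.

The set $A$ is covered by at most $P(2\delta)\leq\exp(s^2/(4\delta^2))$ balls of radius $2\delta$ with centers in $A$. One of these balls contains $K\geq\exp(s^2/(4\delta^2))$ points that are $\delta$-separated. Subtract its center and divide by two. This gives points $a_j=\Sigma^{1/2}d_j$, with $d_j\in B_*$, that have norm at most $\delta$ and are $\delta/2$-separated.

Let ${\bf g}_w=\Sigma^{1/2}w$, let $y$ be uniform on $\{0,1\}^K$, and define the convex $1$-Lipschitz loss
\[
\ell(t,y)=\max_j\Big\{\ip{d_j}{t}-\frac{\|a_j\|^2}{2\delta}-\frac\delta8y_j\Big\}.
\]
At $w=a_i/\delta$, the $j$-th term equals $(\|a_i\|^2-\|a_i-a_j\|^2)/(2\delta)-\delta y_j/8$. By the separation, the maximum is attained at $j=i$, and the loss is $\|a_i\|^2/(2\delta)-\delta y_i/8$. For $N\geq\ln K$, (K4) gives $\Dev\geq\kappa\delta\sqrt{\ln K/N}\geq\kappa s/(2\sqrt N)$.

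\medskip\emph{Part (ii).}
Index $LK$ of the tasks by pairs $(l,k)$. The other tasks get separate orthonormal features and are ignored by the loss. Take orthonormal vectors $e_{l,j,k}$ with $1\leq j\leq4^l$. An input consists of independent uniform indices $j_l\in\{1,\dots,4^l\}$, and $\Phi^{[l,k]}(x)=e_{l,j_l,k}$. An output consists of independent signs $y_{l,k}$.

Put $\tau_l=2^{-l}/\sqrt L$. For any choice of labels $k(l,j)$, the parameter $w=\sum_{l,j}\tau_le_{l,j,k(l,j)}$ has norm one. For each $l$, its prediction has exactly one nonzero entry, equal to $\tau_l$, at some position $(l,k_l)$. On such vectors define the loss to be $\frac14\sum_l\tau_ly_{l,k_l}$.

If two such vectors first differ at level $l$, their $\ell_\infty$ distance is $\tau_l$, and their losses differ by at most $\tau_l$. So the loss has a $1$-Lipschitz extension to $\mathbb{R}^M$.

All these parameters have risk zero, and the empirical risk can be maximized separately over each $k(l,j)$. The number of examples with $j_l=j$ is binomial with mean $N4^{-l}\geq2\ln K>1$. It is at least half its mean with probability at least $1/2$. By (K4),
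\[
\Dev\geq\frac\kappa N\sum_{l=1}^L\tau_l4^l\sqrt{N4^{-l}\ln K}=\kappa\sqrt{\frac{L\ln K}N}.
\]

\emph{Part (iii).}
Suppose first that $M\geq N$. Let ${\bf g}_w=w\in\mathbb{R}^M$, and let $y$ contain each task independently with probability $r=\ln M/(2N)\leq1/2$. Take $\ell(t,y)=\max_{m\in y}(t^{[m]})^2$, with value zero if $y$ is empty. A given task is absent from all examples with probability $(1-r)^N\geq1/M$. So some task $m$ is absent with probability at least $1/2$. The parameter $e_m$ then has risk $r$ and empirical risk zero.

If $M<N$, use one task. Let its feature be uniform on $d=\lceil4N/\ln N\rceil$ orthonormal vectors, let the loss be $(t^{[1]})^2$, and put $r=1/d$. Each vector is absent with probability at least $N^{-1/2}\geq1/d$. These events are pairwise negatively correlated, so the second moment method shows that some vector is absent with probability at least $1/2$. As a parameter, this vector has risk $r$ and empirical risk zero.

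In both cases $\cF(r)$ contains the zero function, so $\Dev(\cF(r))\geq r/2$.

\medskip\emph{Part (iv).}
Choose a prime $q\in[\sqrt M/2,\sqrt M]$, and put $h=\lfloor q/4\rfloor\geq q/8$. Take orthonormal vectors $e_{i,a}$ and $e'_P$, indexed by $(i,a)\in\mathbb{F}_q^2$ and $P\in\mathbb{F}_q^2$. Let $x$ be uniform on the $q^4$ points $(e_{i,a}+e'_P)/\sqrt2$.

Fix $h$ parallel classes of lines in $\mathbb{F}_q^2$. A \emph{configuration} $\pi$ assigns a value $\pi(i,\lambda)\in\mathbb{F}_q$ to each $i\in\mathbb{F}_q$ and each of these $hq$ lines $\lambda$, so that $\pi(i,\cdot)$ is a bijection on every parallel class. It defines the unit vectors
\[
w_\lambda=\frac1{\sqrt{2q}}\Big(\sum_ie_{i,\pi(i,\lambda)}+\sum_{P\in\lambda}e'_P\Big),
\]
which we repeat as needed to obtain $M$ tasks. Each pair $(i,a)$ has exactly $h$ lines with $\pi(i,\lambda)=a$. Let $U_\pi$ be the set of points $(i,a,P)$ for which $P$ lies on one of these lines. Then
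\[
f_\pi(x):=\max_\lambda\ip{w_\lambda}{x}=\frac{1+{\bf 1}\{x\in U_\pi\}}{2\sqrt q}.
\]

Suppose that $\pi(i,\lambda)=a\neq\pi'(i,\lambda)$. Fewer than $2h\leq q/2$ other lines are assigned to $(i,a)$ by $\pi$ or $\pi'$, and each meets $\lambda$ at most once. So at least $q/2$ points of $\lambda$ lie on none of them. These points belong to $U_\pi\setminus U_{\pi'}$, and different pairs $(i,\lambda)$ give disjoint sets.

Let $n_0=hq^2$ be the number of pairs $(i,\lambda)$. If $\pi$ and $\pi'$ differ on at least $n_0/2$ pairs, then $U_\pi\setminus U_{\pi'}$ and $U_{\pi'}\setminus U_\pi$ each have probability at least $1/32$. Hence $f_\pi-f_{\pi'}$ has standard deviation at least $1/(8\sqrt q)$.

There are $(q!)^{hq}\geq(q/e)^{n_0}$ configurations, and at most $2^{n_0}q^{n_0/2}$ of them lie within Hamming distance $n_0/2$ of a given one. A greedy choice gives at least $(\sqrt q/(2e))^{n_0}$ separated configurations. The central limit theorem on this finite sample space and (K4) now give, for large $M$,
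\[
\liminf_{N\to\infty}\sqrt N\,\Dev(\cF_{\rm STL})\geq\kappa q^{-1/2}\sqrt{q^3\ln q}.
\]
The right side is of order $\sqrt{M\ln M}$.\finish

\subsection{Proofs of Corollaries \ref{cor:hyper} and \ref{cor:RIP}}

In both cases $\cF(r)$ contains the zero function. Therefore $\E\sup_{f\in\cF(r)}|\E f-\E_Nf|\leq2\Dev(\cF(r))$.

\medskip\emph{Proof of Corollary \ref{cor:hyper}.}
We choose the sampling probabilities as in \citep{lee23}. Discard hyperedges with fewer than two vertices. Write $Q(v)=\sum_e\max_{a\in A_e}\ip{a}{v}^2$, where $A_e$ consists of $\sqrt{c_e}$ times the differences of the coordinate vectors in $e$. Work in the span of all these vectors, of dimension $d\leq M$.

Choose $\Lambda_e\in\mathrm{conv}\{aa^T:a\in A_e\}$ to maximize the determinant of $\Lambda=\sum_e\Lambda_e$. First-order optimality gives
\[
\tau_e:=\max_{a\in A_e}a^T\Lambda^{-1}a=\mathrm{tr}(\Lambda^{-1}\Lambda_e),\qquad\text{so}\qquad\sum_e\tau_e=d.
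\]
Also $v^T\Lambda v\leq Q(v)$.

Let an example be a hyperedge $e$ drawn with probability $\tau_e/d$. Its features are $\sqrt{d/\tau_e}\,\Lambda^{-1/2}a$ for $a\in A_e$, padded with zeros, and its loss is $\|t\|_\infty^2$. The parameter $w=\Lambda^{1/2}v$ has risk $Q(v)$. Its empirical risk is the energy $\widetilde Q(v)$ of at most $N$ reweighted hyperedges. If $Q(v)\leq1$, then $\|w\|\leq1$.

Apply Theorem \ref{thm:fast} with $c=1/2$, $\rho^2=d$, $r=1$ and $J\leq M^2$. For $N=\lceil CM\ln(2M)/\xi^2\rceil$ we obtain $\E\sup_{Q(v)\leq1}|\widetilde Q(v)-Q(v)|\leq\xi$. Some sample satisfies this bound, and homogeneity extends it to all $v$.\finish

\medskip\emph{Proof of Corollary \ref{cor:RIP}.}
Identify $\mathbb{C}^d$ with $\mathbb{R}^{2d}$, and put $p=1+1/\ln(2d)$. The function $\Rg(v)=\|v\|_p^2/(2(p-1))$ satisfies \eqref{eq:strong} for the $\ell_p$ norm \citep{ball94}. A $k$-sparse unit vector has $\|v\|_p\leq\|v\|_1\leq\sqrt{2k}$, so $\Rg(v)\leq c:=k\ln(2d)$.

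Let an example be a uniformly chosen row of $\sqrt d\,U$. Use two tasks, whose predictions are the real and imaginary parts of this row applied to $v$. Their features have entries of size at most $K$, and hence dual norm at most $\rho=eK$. The loss $\|t\|_2^2/2$ satisfies the assumptions of Theorem \ref{thm:fast}. Its risk is $\|v\|_2^2/2$ and its empirical risk is $\|Av\|_2^2/2$. The claim follows from \eqref{eq:fast} with $r=1/2$ and Markov's inequality.\finish

\end{document}
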